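\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Inc}{\operatorname{Inc}}
\newcommand{\Uns}{\operatorname{Uns}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Super-stable Matchings under Partial Orders:\\ a Randomised Algorithm with Near-Linearly Many Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the super-stable matching problem with partial orders, each vertex of a graph with $n$ vertices and $m$ edges partially orders its incident edges. A matching is super-stable if every other edge has an endpoint that strictly prefers its matching edge. We ask how many pairwise comparisons are needed to determine the super-stable matchings. In a dense graph it takes $\Omega(mn)$ comparisons just to find the maximal elements or a linear extension of every list. We give a randomised polynomial-time algorithm that makes $O(m\log^5 n)$ comparisons in expectation and, with high probability, returns a representation of size $O(m)$ of the set of all super-stable matchings. The graph need not be bipartite. The bound is optimal up to logarithmic factors, since on dense graphs every such algorithm needs $\Omega(m\log n)$ comparisons. The main tool is an approximate form of the self-duality of the super-stable matching polytope \cite{hugarg}. We also prove that on dense graphs $\Omega(mn)$ comparisons are needed to decide whether a strongly stable matching exists, and also to decide whether a super-stable matching exists when one side has acyclic but intransitive preferences.
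\end{abstract}

\section{Introduction}
An instance $\cI$ of the super-stable matching problem with partial orders consists of a simple graph $G=(V,E)$ and, for each vertex $v$, a strict partial order $\succ_v$ on the set $E(v)$ of edges incident to $v$. We call this order the list of $v$, and we put $n=|V|$ and $m=|E|$. Two distinct edges have at most one common vertex $v$, so we may write $e\succ f$ for $e\succ_v f$. A matching $M$ is {\em super-stable} if for every $f\in E\setminus M$ there is an $e\in M$ with $e\succ f$. Lists with ties are a special case. When $G$ is bipartite, its two sides are called men and women.

Super-stability goes back to Irving \cite{irving}, and much of its theory is known to extend from ties to partial orders. Existence can be decided in polynomial time \cite{irving,manlove,fim}. In a bipartite graph the super-stable matchings form a distributive lattice \cite{spieker}, and Hu and Garg \cite{hugarg} showed that their description of the super-stable matching polytope remains valid.

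There is, however, a difference in the amount of information involved. A {\em comparison} presents a vertex with two of its edges. The vertex names the one it prefers, or says that they are incomparable. Lists with ties can be learnt completely with $O(m\log n)$ comparisons. Partial orders on a dense graph can carry $\Theta(mn)$ bits. Proposal algorithms start from the maximal elements of the lists, and tie-breaking arguments start from linear extensions. Each of these already costs $\Omega(mn)$ comparisons (Theorem \ref{thm:lower}). On the other hand, $2m$ comparisons suffice to check one given matching.

In this paper we ask which of these two costs is the true cost of finding super-stable matchings. We show that finding all of them is almost as cheap as checking one. Call a partial order a {\em caterpillar} if its non-minimal elements form a chain. A caterpillar can be stored with at most one pointer per element, so an instance whose lists are caterpillars has size $O(m)$.

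Our main result (Theorem \ref{thm:main}) is a randomised polynomial-time algorithm that makes $O(m\log^5 n)$ comparisons in expectation. With probability at least $1-m^{-3}$, it either reports correctly that no super-stable matching exists, or returns an instance with caterpillar lists and exactly the same super-stable matchings. It works for every graph and all partial orders. For bipartite graphs, the polytope and the irreducible matchings of \cite{hugarg} can then be computed with no further comparisons.

The algorithm makes no proposals. It maintains a relaxation of the super-stable matching polytope in which the unknown preferences are constrained only by random samples. Self-duality implies that, under the weights given by a point of this relaxation, most of the pairs whose relation is still unknown are comparable. This is the situation in which a Quicksort pivot is productive. A concave potential pays both for the pivots and for renewing the samples as the point moves.

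We complement the algorithm with lower bounds on dense bipartite graphs. Deciding existence needs $\Omega(m)$ comparisons, and representing all solutions needs $\Omega(m\log n)$. Two neighbouring problems need $\Omega(mn)$ comparisons: strong stability under partial orders, and super-stability when the preferences of one side are only acyclic.

The near-linear bound concerns comparisons; for the running time we prove only a polynomial bound. We do not know whether a deterministic or zero-error algorithm can achieve a similar number of comparisons.

\subsection{Related Works}
Irving \cite{irving} and Manlove \cite{manlove} developed the proposal algorithm for super-stable matchings. Its usual $O(m)$ bound for partial orders (see the table in \cite{csehjuhos}) refers to explicitly given lists, and does not include the cost of discovering their maximal elements. Fleiner, Irving and Manlove \cite{fim} reduced the problem on general graphs to 2-SAT. For ties, Hu and Garg \cite{hugarg} built the rotation poset in $O(mn)$ time. Farczadi et al.\ \cite{farczadi} and Cseh and Juhos \cite{csehjuhos} gave polynomial algorithms that allow intransitive preferences on one side. Irving, Manlove and Scott \cite{ims} proved that strong stability under partial orders is NP-complete, which by itself gives no bound on comparisons.

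Our comparison model is that of Faigle and Tur\'an \cite{faigleturan} and Daskalakis et al.\ \cite{dkmrv}. The latter sort a partial order with $k$ elements and width $\omega$ using $O(k(\omega+\log k))$ comparisons. Sorting every list therefore solves our problem with $O(m(\omega+\log n))$ comparisons, where $\omega$ is the largest width. This is the best earlier bound that we know of, and it is of order $mn$ in the worst case.

For strict lists, Ng and Hirschberg \cite{ng} and Gonczarowski et al.\ \cite{gnor} proved $\Omega(n^2)$ query lower bounds, and Bampis et al.\ \cite{bampis} studied comparisons by competitive analysis. Partial orders also occur in work on eliciting and learning preferences \cite{rgm,egk,agd}. There they record what is known so far about hidden linear orders. In our problem the hidden orders are themselves partial.

Self-duality was discovered for strict lists by Roth, Rothblum and Vande Vate \cite{rrv}; see also Teo and Sethuraman \cite{teo}. Hu and Garg \cite{hugarg} proved it for super-stable matchings, and Kamiyama \cite{kamiyama} used the same duality for general graphs. Our Lemma \ref{lem:duality} is this argument with error terms.

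We borrow several other techniques. Optimistic confidence bounds come from bandit algorithms \cite{auer}. Cutting planes were used to save queries in bipartite matching by Blikstad et al.\ \cite{blikstad}. Quicksort for partial orders appears in \cite{dkmrv}. Counting lazy updates over dyadic time intervals is familiar from interior point methods \cite{leevempala}.

\section{Preliminaries}
The graph $G$ is known, and the lists are fixed in advance and accessible only by comparisons. We assume that $m\ge2$ and that no vertex is isolated, so $\log m=\Theta(\log n)$. Algorithms may toss coins with rational biases. For $x\in\mathbb{R}^E$ and $U\subseteq E$ we write $x(U)=\sum_{e\in U}x_e$.

A {\em pair} always consists of two distinct edges with a common vertex, and $\sum_{(e,f)}$ ranges over ordered pairs. We put $a_{ef}=1$ if $e\succ f$ and $a_{ef}=0$ otherwise. An {\em end} is a tuple $i=(v,e)$ with $e\in E(v)$. There are $2m$ ends. An edge is {\em super-stable} if it belongs to some super-stable matching.

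The next two theorems are used only in Corollary \ref{cor:uses}.

\begin{thm}[\cite{fim}]\label{thm:fim}
Given an instance with explicit partially ordered lists, one can find a super-stable matching, or decide that there is none, in polynomial time.
\end{thm}

\begin{thm}[\cite{hugarg}]\label{thm:polytope}
If $G$ is bipartite, the convex hull of the super-stable matchings is the set of all $x\ge0$ such that $x(E(v))\le1$ for every $v\in V$ and $x_f+\sum_{e\succ f}x_e\ge1$ for every $f\in E$.
\end{thm}

The following lemma reduces our task to finding one chain at each vertex.

\begin{lem}\label{lem:caterpillar}
Suppose that a sorted chain $C_v$ of $\succ_v$ is given for each vertex $v$. Define $\cI'$ by letting $e\succ'_v f$ if and only if $e\in C_v$ and $e\succ_v f$. Then $\cI'$ has caterpillar lists and can be found with $O(m\log n)$ comparisons. Every super-stable matching of $\cI'$ is super-stable in $\cI$. The converse holds if each $C_v$ contains all super-stable edges of $\cI$ at $v$.
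\end{lem}
\begin{proof}
The relation $\succ'_v$ is transitive, and its non-minimal elements lie in $C_v$. For $f\in E(v)$, the elements of $C_v$ above $f$ form a top segment of $C_v$, which binary search finds.

Since $\succ'_v$ is contained in $\succ_v$, super-stability in $\cI'$ implies super-stability in $\cI$. Conversely, the super-stability of $M$ depends only on the relations $e\succ f$ with $e\in M$. Under the stated condition all of these are retained.
\end{proof}

We fix the parameters
\[
\eps=\frac1{256},\qquad \gamma=\frac1{45m},\qquad \delta=\frac{\eps\gamma^2}{10m},\qquad \eta=\frac1{m^2},\qquad L=\ln\frac1\delta,\qquad K=\lceil3\eps^{-2}\ln m\rceil .
\]
Note that $\delta m\le1$, that $L\ge3$, and that $L$ and $K$ are $O(\log n)$.

\section{A Relaxation of the Super-stable Matching Polytope}\label{sec:relax}
In this section we turn partial knowledge of the lists into a polytope.

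A pair $\{e,f\}\subseteq E(v)$ is {\em settled} if it has been compared, or if $e\succ_v f$ or $f\succ_v e$ follows by transitivity from the answers that $v$ has given. For an end $i=(v,e)$, let $U_i$ be the set of those $f\in E(v)\setminus\{e\}$ for which $\{e,f\}$ is unsettled. These sets only shrink.

Let $p$ be a probability distribution on a nonempty set $U_i$, where $i=(v,e)$. A {\em survey} of $i$ with $p$ does the following.
\begin{enumerate}
\item Round the entries of $p$ up or down to multiples of $\eps/(2m)$, obtaining a distribution $\bar p$ on $U_i$ with $\|\bar p-p\|_1\le\eps/2$.
\item Draw $K$ edges independently from $\bar p$, and compare each with $e$.
\item Record $(e,\bar p,\hat a)$, where $\hat a$ is the fraction of the draws $f$ with $e\succ f$.
\end{enumerate}
Distributions are extended by zero outside their domains. The survey is {\em accurate} if $|\hat a-\sum_f\bar p(f)a_{ef}|\le\eps$. By Hoeffding's inequality, whatever has happened before, a survey is inaccurate with probability at most $2\exp(-2\eps^2K)\le m^{-5}$.

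The polytope $Q$ has a variable $x_e$ for each edge and a variable $z_{ef}$ for each ordered pair. The variable $z_{ef}$ stands for the product $a_{ef}x_e$. The constraints are
\begin{subequations}
\begin{align}
& x\ge0,\qquad x(E(v))\le1 && \text{for all } v\in V,\label{eq:match}\\
& x_f+\sum_e z_{ef}\ge1 && \text{for all } f\in E,\label{eq:stable}\\
& 0\le z_{ef}\le x_e && \text{for all ordered pairs } (e,f),\label{eq:box}\\
& z_{ef}=a_{ef}x_e && \text{whenever } \{e,f\} \text{ is settled},\label{eq:known}\\
& \sum_f\bar p(f)z_{ef}\le(\hat a+\eps)x_e && \text{for every record } (e,\bar p,\hat a).\label{eq:survey}
\end{align}
\end{subequations}
No constraint is ever removed, so $Q$ only shrinks.

\begin{lem}\label{lem:valid}
If all surveys are accurate, then for every super-stable matching $M$ there is a point $(x,z)\in Q$ with $x=\chi^M$.
\end{lem}
\begin{proof}
Take $z_{ef}=a_{ef}x_e$. Super-stability gives (\ref{eq:stable}), accuracy gives (\ref{eq:survey}), and the other constraints are immediate.
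\end{proof}

\subsection{Approximate Self-Duality}
A point $(x,z)\in Q$ defines {\em weights} $w_e=x_e+\delta$. They satisfy $\delta\le w_e\le2$ and $w(E(v))\le2$.

For a nonempty set $U\subseteq E(v)$, let $p_U(w)$ be the distribution that gives $f\in U$ the probability $w_f/w(U)$. Let $p_\emptyset(w)$ be the zero vector. For an end $i$ we abbreviate $p_i=p_{U_i}(w)$ and $W_i=w(U_i)$. The total weights of the unsettled and of the incomparable ordered pairs are
\[
\Uns(w)=\sum_{i=(v,e)}w_eW_i,\qquad\qquad \Inc(w)=\sum_{(e,f)\text{ incomparable}}w_ew_f .
\]
The second sum includes the incomparable pairs that have not yet been discovered.

An end $i$ with $U_i\ne\emptyset$ is {\em stale} if it has never been surveyed, or if the distribution $\bar p$ of its latest survey satisfies $\|p_i-\bar p\|_1>\eps$.

\begin{lem}\label{lem:duality}
Let $(x,z)\in Q$. If all surveys are accurate and no end is stale, then
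\[
\Inc(w)\le6\eps\Uns(w)+\eps\gamma^2 .
\]
\end{lem}
\begin{proof}
We use $x$ as the vector of dual multipliers for (\ref{eq:stable}). This gives
\[
x(E)\le\sum_fx_f^2+\sum_{(e,f)}z_{ef}x_f .
\]
By (\ref{eq:match}), and by expanding the squares,
\[
x(E)\ge\frac12\sum_vx(E(v))^2=\sum_fx_f^2+\sum_{(e,f)}a_{ef}x_ex_f+\frac12\Inc(x).
\]
Put $\xi_{ef}=z_{ef}-a_{ef}x_e$. The two inequalities yield
\begin{equation}\label{eq:gap}
\Inc(x)\le2\sum_{(e,f)}\xi_{ef}x_f .
\end{equation}

Fix an end $i=(v,e)$, and let $f$ range over $E(v)\setminus\{e\}$. We have $|\xi_{ef}|\le x_e$ by (\ref{eq:box}), and $\xi_{ef}=0$ for $f\notin U_i$ by (\ref{eq:known}). Suppose that $U_i\neq\emptyset$, and let $\bar p$ come from the latest survey of $i$. Accuracy and (\ref{eq:survey}) give $\sum_f\bar p(f)\xi_{ef}\le2\eps x_e$. Since $i$ is not stale, $\sum_fp_i(f)\xi_{ef}\le3\eps x_e$. Hence
\[
\sum_f\xi_{ef}x_f=W_i\sum_fp_i(f)\xi_{ef}-\delta\sum_f\xi_{ef}\le3\eps w_eW_i+\delta\deg(v)x_e .
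\]
This bound also holds if $U_i=\emptyset$. Summing over all ends and using (\ref{eq:gap}), we get $\Inc(x)\le6\eps\Uns(w)+4\delta m$. Finally,
\[
\Inc(w)-\Inc(x)\le\sum_v\bigl(2\delta\deg(v)+\delta^2\deg(v)^2\bigr)\le6\delta m,
\]
and $10\delta m=\eps\gamma^2$.
\end{proof}

\section{Chains Containing All Super-stable Edges}\label{sec:chains}
In this section we find the chains required by Lemma \ref{lem:caterpillar}. We need a rule for choosing a point of $Q$ and an operation that settles many pairs at once.

The point is chosen by a potential. Let $g(t)=t(L-\ln t)$. This function satisfies
\begin{equation}\label{eq:g}
g''(t)=-1/t\qquad\text{and}\qquad Lt/2\le g(t)\le2Lt\qquad\text{for }\delta\le t\le2 .
\end{equation}
For a nonempty set $U\subseteq E(v)$, let $\varphi_U(w)=\ln\sum_{f\in U}g(w_f)$. By (\ref{eq:g}) we have $-L\le\varphi_U(w)\le\ln(4L)\le L$. Let $\varphi_\emptyset(w)=-L-1$. The {\em potential} is
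\[
\Phi(w)=\sum_{e\in E}\ln w_e+\sum_i\varphi_{U_i}(w).
\]
It is concave, and $|\Phi(w)|\le4mL$. The first sum will keep the super-stable edges heavy. The second will control the movement of each distribution $p_i$, however small $W_i$ is.

The operation is a {\em pivot step}. For an end $j$ let $\mu_j=\max_{f\in U_j}w_f$, with $\mu_j=0$ if $U_j=\emptyset$. Let $Z=\sum_{j=(v,h)}w_h\mu_j$, which is positive whenever $\Uns(w)>0$.
\begin{enumerate}
\item Choose an end $j=(v,h)$ with probability $w_h\mu_j/Z$.
\item Choose $\theta$ uniformly from $(0,\mu_j]$.
\item Compare $h$ with every $f\in U_j$ such that $w_f\ge\theta$.
\end{enumerate}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Computing a representation of all super-stable matchings}\label{alg:main}
\While{$Q\neq\emptyset$}{
 find $(x,z)\in Q$ whose weights $w$ maximise $\Phi$ up to an additive error $\eta$\;\label{line:opt}
 \uIf{some end $i$ is stale}{
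  survey one such end $i$ with $p_i$\;
 }
 \uElseIf{$\Uns(w)\ge\gamma^2$}{
  perform a pivot step\;
 }
 \Else{
  $C_v\leftarrow\{e\in E(v):w_e\ge\gamma\}$ for each vertex $v$\;\label{line:chains}
  \lIf{some $C_v$ is not a chain}{\Return ``none''}
  \Return the instance $\cI'$ of Lemma \ref{lem:caterpillar}\;
 }
 update the sets $U_i$ and the polytope $Q$\;
}
\Return ``none''\;
\end{algorithm}

When line \ref{line:chains} of Algorithm \ref{alg:main} is reached, every pair inside a set $C_v$ is settled, because an unsettled one would contribute at least $2\gamma^2$ to $\Uns(w)$. Testing and sorting these sets therefore needs no comparisons.

Each survey and each pivot step settles a new pair. Hence there are at most $\binom m2$ such operations, and the algorithm terminates. It also follows that
\begin{equation}\label{eq:accurate}
\Pr[\text{some survey is inaccurate}]\le m^{-3}.
\end{equation}

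\subsection{Correctness of Algorithm \ref{alg:main}}

\begin{lem}\label{lem:heavy}
If all surveys so far are accurate, then the weights found in line \ref{line:opt} satisfy $w_e\ge\gamma$ for every super-stable edge $e$.
\end{lem}
\begin{proof}
Let $M$ be a super-stable matching containing $e$, and let $\lambda=1/(6m)$. By Lemma \ref{lem:valid} and convexity, some point of $Q$ has the weights $w'=(1-\lambda)w+\lambda(\chi^M+\delta\mathbf 1)$.

We have $w'_e\ge\lambda$. Moreover $w'_f\ge(1-\lambda)w_f$ and $g(w'_f)\ge(1-\lambda)g(w_f)$ for all $f$, since $g$ is concave and nonnegative on $[\delta,2]$. Thus each of the $3m$ terms of $\Phi$ decreases by at most $-\ln(1-\lambda)\le2\lambda$ when $w$ is replaced by $w'$. Treating the term $\ln w_e$ separately, we obtain
\[
1\ge\eta\ge\Phi(w')-\Phi(w)\ge\ln(\lambda/w_e)-1 .
\]
Hence $w_e\ge\lambda\exp(-2)\ge\gamma$.
\end{proof}

\begin{lem}\label{lem:correct}
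Suppose that all surveys are accurate. If Algorithm \ref{alg:main} returns ``none'', then $\cI$ has no super-stable matching. If it returns $\cI'$, then $\cI$ and $\cI'$ have the same super-stable matchings.
\end{lem}
\begin{proof}
If $Q$ becomes empty, Lemma \ref{lem:valid} shows that there is no super-stable matching. Otherwise the algorithm reaches line \ref{line:chains} with no stale end and with $\Uns(w)<\gamma^2$. Lemma \ref{lem:duality} gives $\Inc(w)\le7\eps\gamma^2<2\gamma^2$. So no set $C_v$ contains an incomparable pair, and the algorithm returns $\cI'$. By Lemma \ref{lem:heavy}, each $C_v$ contains all super-stable edges at $v$. Now apply Lemma \ref{lem:caterpillar}.
\end{proof}

\subsection{Number of Comparisons of Algorithm \ref{alg:main}}
We measure the movement of the distributions $p_i$ in the Hellinger distance $d(p,q)=\|\sqrt p-\sqrt q\|_2$, where square roots are taken coordinatewise. This is a metric on nonnegative vectors. For distributions, $d(p,q)^2\le2$, and the Cauchy--Schwarz inequality gives $\|p-q\|_1\le2d(p,q)$.

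A distribution $p_i$ moves when the weights change and when $U_i$ shrinks. The next lemma charges both kinds of movement to the potential.

\begin{lem}\label{lem:local}
Let $U'\subseteq U\subseteq E(v)$, and let $w$ and $w'$ be two vectors of weights. Then
\begin{align}
d\bigl(p_U(w),p_U(w')\bigr)^2&\le128L\left(\varphi_U\Bigl(\frac{w+w'}2\Bigr)-\frac{\varphi_U(w)+\varphi_U(w')}2\right),\label{eq:reweight}\\
d\bigl(p_U(w),p_{U'}(w)\bigr)^2&\le8\bigl(\varphi_U(w)-\varphi_{U'}(w)\bigr).\label{eq:restrict}
\end{align}
\end{lem}
\begin{proof}
Both claims are trivial for $U=\emptyset$, so assume that $U\ne\emptyset$.

For (\ref{eq:reweight}), write $d$ for the distance on the left. Put $D=\sum_{f\in U}\bigl(\sqrt{w_f}-\sqrt{w'_f}\bigr)^2$ and $\sigma=w(U)+w'(U)$. Nonzero vectors $u,u'$ satisfy
\[
\left\|\frac u{\|u\|}-\frac{u'}{\|u'\|}\right\|\le\frac{2\|u-u'\|}{\max(\|u\|,\|u'\|)} .
\]
Applied to the restrictions of $\sqrt w$ and $\sqrt{w'}$ to $U$, this gives $d^2\le8D/\sigma$.

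Between any $s,t\in[\delta,2]$ we have $g''\le-1/(s+t)$. Therefore
\[
g\Bigl(\frac{s+t}2\Bigr)-\frac{g(s)+g(t)}2\ge\frac{(s-t)^2}{8(s+t)}\ge\frac{(\sqrt s-\sqrt t)^2}8 .
\]
Let $S=\frac12\sum_{f\in U}(g(w_f)+g(w'_f))$, so that $S\le L\sigma$ by (\ref{eq:g}). Summing the last display over $U$ shows that $\varphi_U((w+w')/2)\ge\ln(S+D/8)$. Concavity of the logarithm gives $(\varphi_U(w)+\varphi_U(w'))/2\le\ln S$. The difference is thus at least
\[
\ln\Bigl(1+\frac D{8L\sigma}\Bigr)\ge\ln\Bigl(1+\frac{d^2}{64L}\Bigr)\ge\frac{d^2}{128L}.
\]

For (\ref{eq:restrict}), suppose first that $U'=\emptyset$. Then the left side is $1$, and $\varphi_U(w)-\varphi_\emptyset(w)\ge1$. Otherwise let $r=w(U\setminus U')/w(U)$. The left side equals $2-2\sqrt{1-r}\le2r$. By (\ref{eq:g}), the set $U\setminus U'$ accounts for at least a fraction $r/4$ of $\sum_{f\in U}g(w_f)$. Hence $\varphi_U(w)-\varphi_{U'}(w)\ge-\ln(1-r/4)\ge r/4$.
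\end{proof}

Number the executions of line \ref{line:opt} by $t=0,1,\dots,T$, so that $T\le\binom m2$. Let $Q_t$, $\Phi_t$, $U_i^t$, $w^t$ and $p_i^t$ denote the objects at execution $t$. Put $\Gamma=128L(8mL+1)=O(m\log^2n)$.

\begin{lem}\label{lem:movement}
In every run, and for all times $0\le t_0<t_1<\dots<t_k\le T$,
\[
\sum_{j=1}^k\sum_id\bigl(p_i^{t_{j-1}},p_i^{t_j}\bigr)^2\le\Gamma .
\]
\end{lem}
\begin{proof}
Fix $s<t$. Let $J_i$ be the bracket on the right of (\ref{eq:reweight}) for the set $U_i^s$ and the weights $w^s,w^t$. Let $\Delta_i=\varphi_{U_i^s}(w^t)-\varphi_{U_i^t}(w^t)\ge0$. We pass from $p_i^s$ to $p_i^t$ through $p_{U_i^s}(w^t)$. The triangle inequality and Lemma \ref{lem:local} give
\[
d(p_i^s,p_i^t)^2\le256LJ_i+16\Delta_i .
\]

Since $Q_t\subseteq Q_s$, the vector $(w^s+w^t)/2$ gives the weights of a point of $Q_s$. The terms $\ln w_e$ are concave, and $w^s$ is optimal up to $\eta$. Hence
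\[
\sum_iJ_i\le\Phi_s\Bigl(\frac{w^s+w^t}2\Bigr)-\frac{\Phi_s(w^s)+\Phi_s(w^t)}2\le\eta+\frac{\Phi_s(w^s)-\Phi_s(w^t)}2 .
\]
Also $\sum_i\Delta_i=\Phi_s(w^t)-\Phi_t(w^t)$. As $16\le128L$, we conclude that
\[
\sum_id(p_i^s,p_i^t)^2\le128L\bigl(\Phi_s(w^s)-\Phi_t(w^t)+2\eta\bigr).
\]
Add these inequalities for the consecutive times $t_{j-1},t_j$. The potentials telescope to at most $8mL$, and $2\eta k\le2\eta T\le1$.
\end{proof}

\begin{lem}\label{lem:surveys}
In every run, the surveys make $O(m\log^5n)$ comparisons.
\end{lem}
\begin{proof}
At most $2m$ surveys are the first survey of their end. To count the others we may assume that $T\ge1$. Let $\ell=\lfloor\log_2T\rfloor+1=O(\log n)$.

A {\em dyadic interval} is an interval $[j2^b,(j+1)2^b]\subseteq[0,T]$ with integers $j\geq 0$ and $0\le b<\ell$. Give an end $i$ the credit $d(p_i^s,p_i^t)^2$ for each dyadic interval $[s,t]$. By Lemma \ref{lem:movement}, applied once for each $b$, the total credit of all ends is at most $\ell\Gamma$.

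Suppose that two consecutive surveys of $i$ take place at times $s<t$, and let $\bar p$ be the distribution recorded at time $s$. Then $\|p_i^s-\bar p\|_1\le\eps/2$ and $\|p_i^t-\bar p\|_1>\eps$. Hence $d(p_i^s,p_i^t)>\eps/4$.

The interval $[s,t]$ is a union of at most $2\ell$ dyadic intervals with disjoint interiors. By the triangle and Cauchy--Schwarz inequalities, the credits of $i$ for these intervals add up to at least $\eps^2/(32\ell)$. Different gaps between surveys of $i$ use different dyadic intervals. So the number of surveys is at most
\[
2m+32\ell^2\Gamma/\eps^2=O(m\log^4n),
\]
and each makes at most $K=O(\log n)$ comparisons.
\end{proof}

We turn to the pivot steps. For $e\succ_vf$, let $[f,e]$ consist of $e$, $f$ and all $h$ with $e\succ_vh\succ_vf$. An unsettled pair with $e\succ_vf$ is {\em wide} if
\[
w([f,e])\ge\tfrac1{32}\max\bigl(W_{(v,e)},W_{(v,f)}\bigr),
\]
and {\em narrow} otherwise. The {\em mass} of an unordered pair $\{e,f\}$ is $w_ew_f$.

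\begin{lem}\label{lem:wide}
If $\Inc(w)\le\Uns(w)/36$, then the wide pairs have total mass at least $\Uns(w)/4$.
\end{lem}
\begin{proof}
Fix a vertex $v$ and, for the analysis only, a linear extension of $\succ_v$. For $e\in E(v)$, let $I_e$ be the total weight of the edges in $E(v)\setminus\{e\}$ that are incomparable with $e$. Put $\rho_e=W_{(v,e)}/32+I_e$. Let $D(e,f)$ be the weight of the segment of the linear extension between $e$ and $f$, including both.

If $e\succ_vf$, each edge of this segment lies in $[f,e]$ or is incomparable with $e$ or with $f$. So a narrow pair satisfies $D(e,f)\le\rho_e+\rho_f$. Assign the pair to a member with the larger value of $\rho$.

If $\{e,f\}$ is assigned to $e$, then $D(e,f)\le2\rho_e$. On each side of $e$, the edges $f$ with this property have total weight at most $2\rho_e$, as we see by considering the farthest one. Thus the pairs assigned to $e$ have mass at most $4w_e\rho_e$. Summing over all ends, the narrow pairs have mass at most $\Uns(w)/8+4\Inc(w)$.

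The unsettled pairs have mass $\Uns(w)/2$, and the incomparable pairs have mass $\Inc(w)/2$. The wide pairs therefore have mass at least $\frac38\Uns(w)-\frac92\Inc(w)\ge\frac14\Uns(w)$.
\end{proof}

\begin{lem}\label{lem:pivots}
The pivot steps make $O(m\log^2n)$ comparisons in expectation.
\end{lem}
\begin{proof}
Consider a pivot step at time $t$. Let $c_t$ be its number of comparisons. For an end $i$, let $r_i$ be the total $p_i^t$-probability of the edges that the step removes from $U_i$, and put $R_t=\sum_ir_i$.

If $t<T$, then $p_i^{t+1}$ vanishes on the removed edges, so $r_i\le d(p_i^t,p_i^{t+1})^2$. If $t=T$, we use $R_t\le2m$. By Lemma \ref{lem:movement}, in every run the sum over all pivot steps satisfies
\begin{equation}\label{eq:progress}
\sum_tR_t\le\Gamma+2m .
\end{equation}

Now condition on a history that leads to a pivot step at time $t$ and contains no inaccurate survey. For an end $j=(v,h)$ and $0<\mu\le\mu_j$, the probability that $j$ is chosen and $\theta\le\mu$ is $w_h\mu/Z$. Hence
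\[
\Ex[c_t]=\sum_{j=(v,h)}\ \sum_{f\in U_j}\frac{w_hw_f}Z=\frac{\Uns(w)}Z .
\]

Let $e\succ_vf$ be a wide pair, and put $\mu=\min(w_e,w_f)$. For each $h\in[f,e]$, the set $U_{(v,h)}$ contains $e$ or $f$, since otherwise $\{e,f\}$ would be settled. So $\mu\le\mu_{(v,h)}$. If $(v,h)$ is chosen and $\theta\le\mu$, then after the step the relations of $h$ to both $e$ and $f$ are known, and $\{e,f\}$ is settled. The pair is therefore settled with probability at least $\mu\,w([f,e])/Z$. When it is settled, it contributes
\[
\frac{w_f}{W_{(v,e)}}+\frac{w_e}{W_{(v,f)}}\ge\frac{\max(w_e,w_f)}{\max(W_{(v,e)},W_{(v,f)})}
\]
to $R_t$. Its expected contribution is thus at least $w_ew_f/(32Z)$.

At a pivot step no end is stale and $\Uns(w)\ge\gamma^2$. Lemma \ref{lem:duality} gives $\Inc(w)\le7\eps\Uns(w)\le\Uns(w)/36$. By Lemma \ref{lem:wide},
\[
\Ex[R_t]\ge\frac{\Uns(w)}{128Z}=\frac{\Ex[c_t]}{128}.
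\]

Average over these histories and sum over $t$. By (\ref{eq:progress}), the pivot steps that are preceded by no inaccurate survey make at most $128(\Gamma+2m)$ comparisons in expectation. Pivot steps never compare a pair twice. By (\ref{eq:accurate}), the remaining pivot steps add at most $m^{-3}\binom m2<1$ to the expectation.
\end{proof}

\subsection{Running Time of Algorithm \ref{alg:main}}

\begin{lem}\label{lem:time}
Algorithm \ref{alg:main} runs in polynomial time.
\end{lem}
\begin{proof}
There are $O(m^2)$ iterations. The polytope $Q$ has $O(m^2)$ variables and constraints. Because surveys round their distributions, each coefficient has $O(\log m)$ bits. Linear programming decides whether $Q$ is empty.

The polytope lies in the unit cube. As $w\ge\delta$, the first and second derivatives of the concave function $\Phi$ are bounded on $Q$ by a polynomial in $m$. The Frank--Wolfe method with approximate gradients \cite{jaggi} has error $O(C/k)$ after $k$ linear programs over $Q$, where $C$ is the squared diameter of $Q$ times a bound on the norm of the Hessian. It therefore finds a rational point of $Q$ with error at most $\eta$ in polynomial time.

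In a pivot step only the position of $\theta$ among the weights matters, so the step samples from a finite rational distribution. All other operations are clearly polynomial.
\end{proof}

The results of this section combine into our main theorem.

\begin{thm}\label{thm:main}
There is a randomised polynomial-time algorithm with the following properties. Given any simple graph and comparison access to an instance $\cI$ with partially ordered lists, it makes $O(m\log^5n)$ comparisons in expectation. It returns either ``none'' or an instance $\cI'$ on the same graph with caterpillar lists.
\begin{enumerate}
\item[(i)] With probability at least $1-m^{-3}$ the answer is correct: either it is ``none'' and $\cI$ has no super-stable matching, or $\cI'$ and $\cI$ have the same super-stable matchings.
\item[(ii)] Whenever $\cI'$ is returned, every super-stable matching of $\cI'$ is super-stable in $\cI$.
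\end{enumerate}
\end{thm}
\begin{proof}
Lemmas \ref{lem:caterpillar}, \ref{lem:surveys} and \ref{lem:pivots} bound the comparisons, and Lemma \ref{lem:time} bounds the time. Part (i) follows from (\ref{eq:accurate}) and Lemma \ref{lem:correct}. Part (ii) follows from Lemma \ref{lem:caterpillar}.
\end{proof}

\begin{cor}\label{cor:uses}
With the bounds and error probability of Theorem \ref{thm:main}, one can find a super-stable matching or decide that there is none. If $G$ is bipartite and a super-stable matching exists, one can also compute a linear description of the super-stable matching polytope, a super-stable matching of maximum weight for given edge weights, and the man-optimal super-stable matching through each super-stable edge.
\end{cor}
\begin{proof}
Apply Theorems \ref{thm:fim} and \ref{thm:polytope} to $\cI'$, which requires no comparisons. For the last task, the super-stable matchings through an edge $e$ form a sublattice of the lattice of \cite{spieker}, and they use only edges of the chains $C_v$. The man-optimal one minimises the sum of the men's ranks in these chains. We find it by optimising over the face $x_e=1$.
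\end{proof}

\section{Lower Bounds}
In this section an algorithm may be randomised, may use unlimited time, and may err with probability at most $1/3$ on each input. Its cost is the worst-case expected number of comparisons. For each integer $k\ge2$ we use bipartite graphs with $n=\Theta(k)$ and $m=\Theta(k^2)$, which we call {\em dense}. Comparing all pairs costs $O(mn)$, so every bound of $\Omega(mn)$ below is tight. We begin with the standard sensitivity argument.

\begin{lem}\label{lem:sensitivity}
Suppose that each of $\cI_1,\dots,\cI_N$ differs from $\cI_0$ on exactly one pair, and that these $N$ pairs are distinct. Suppose also that, for each $j\geq 1$, the outputs of an algorithm on $\cI_0$ and on $\cI_j$ have total variation distance at least $\alpha$. Then the algorithm makes at least $\alpha N$ comparisons on $\cI_0$ in expectation.
\end{lem}
\begin{proof}
With the same coins, the runs on $\cI_0$ and $\cI_j$ agree until the $j$th pair is compared. So the run on $\cI_0$ compares this pair with probability at least $\alpha$.
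\end{proof}

Parts (i) and (ii) of the next theorem show that Corollary \ref{cor:uses} and Theorem \ref{thm:main} are optimal up to logarithmic factors. They are in the spirit of \cite{ng,gnor}. Part (iii) records the cost of the usual first steps; for maximal elements it is a case of the bounds in \cite{dkmrv}.

\begin{thm}\label{thm:lower}
On dense bipartite graphs with partially ordered lists,
\begin{enumerate}
\item[(i)] deciding whether a super-stable matching exists costs $\Omega(m)$;
\item[(ii)] producing any output that determines the set of super-stable matchings costs $\Omega(m\log n)$, even if all lists are strict;
\item[(iii)] finding the maximal elements of every list, or a linear extension of every list, costs $\Omega(mn)$.
\end{enumerate}
\end{thm}
\begin{proof}
We use the graph $K_{k,k}$.

(i) Fix a perfect matching $M$. In $\cI_0$, each man prefers his edge in $M$ to all his other edges, and there are no other preferences. Then $M$ is super-stable. Delete any one of these $k(k-1)$ relations, say $e\succ f$. Now no edge is preferred to $e$ or to $f$, so a super-stable matching would have to contain both. This is impossible, and Lemma \ref{lem:sensitivity} applies with $\alpha=1/3$.

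(ii) A Latin square of order $k$ labels the edges so that each label class is a perfect matching. Let men prefer smaller labels and women larger labels. Then all $k$ label classes are stable.

There are at least $(k!)^{2k}/k^{k^2}=2^{\Omega(k^2\log k)}$ Latin squares \cite{vanlint}. An instance with strict lists on $K_{k,k}$ has at most $c^k$ stable matchings, for an absolute constant $c$ \cite{kow}. A Latin square is determined by its sequence of label classes, so at most $c^{k^2}$ squares give the same set of stable matchings. Hence there are $N=2^{\Omega(k^2\log k)}$ instances with pairwise different sets.

Stop an algorithm of cost $q$ if it exceeds $6q$ comparisons. It still succeeds with probability at least $1/2$. For some fixed coins it then succeeds on $N/2$ of the instances. A comparison has three outcomes, so $3^{6q}\ge N/2$.

(iii) Let $\cI_0$ have no preferences. There are $k^2(k-1)$ pairs, and adding a single relation $e\succ f$ gives a valid instance with different maximal elements. Lemma \ref{lem:sensitivity} applies with $\alpha=1/3$. For linear extensions, orient each pair so that the output on $\cI_0$ puts $e$ above $f$ with probability at most $1/2$. After adding $e\succ f$ this probability is at least $2/3$, so the lemma applies with $\alpha=1/6$.
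\end{proof}

\subsection{Strongly Stable Matchings}
An edge $f\notin M$ {\em strongly blocks} $M$ if one endpoint is unmatched or prefers $f$ to its matching edge, and the other endpoint has no matching edge that it prefers to $f$. A matching is {\em strongly stable} if no edge strongly blocks it. For ties, the strongly stable matching polytope is also self-dual \cite{kunysz}. Nevertheless, Theorem \ref{thm:main} has no counterpart for this notion.

\begin{thm}
On dense bipartite graphs with partially ordered lists, deciding whether a strongly stable matching exists costs $\Omega(mn)$.
\end{thm}
\begin{proof}
The men are $A\cup C\cup D\cup\{d_0\}$ and the women are $B\cup Y\cup S$, where $|A|=|B|=|Y|=k$ and $|C|=|D|=|S|=k-1$. We join $A$ completely to $B\cup Y\cup S$, join $C$ completely to $Y$, and join $D\cup\{d_0\}$ completely to $B$.

Let $X\subseteq A\times B\times Y$. Each woman in $B$ prefers all her edges to $D$ over all her edges to $A$. For $a\in A$, $b\in B$ and $y\in Y$, the man $a$ prefers $ab$ to $ay$ unless $(a,b,y)\in X$. There are no other preferences. No list has a chain of three elements, so all lists are partial orders.

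An edge that is maximal at one endpoint strongly blocks whenever its other endpoint is unmatched. Hence a strongly stable matching covers all men and all of $S$. It matches $D\cup\{d_0\}$ onto $B$, matches $S$ into $A$, and matches $C$ and the one remaining man $a\in A$ onto $Y$. Let $y$ be the partner of $a$, and let $b$ be the partner of $d_0$. Every triple $(a,b,y)$ arises from some perfect matching of this form.

In such a matching, every vertex other than $a$ holds a maximal edge. So the only possible strongly blocking edges are the edges $ab'$ with $b'\in B$ and $(a,b',y)\notin X$. A woman $b'\ne b$ prefers her own edge to $ab'$, whereas $b$ does not. The matching is therefore strongly stable if and only if $(a,b,y)\in X$.

It follows that a strongly stable matching exists if and only if $X\neq\emptyset$. Apply Lemma \ref{lem:sensitivity} to $X=\emptyset$ and the $k^3$ singletons.
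\end{proof}

\subsection{Acyclic Preference Lists}
The definitions of super-stability and of a comparison also make sense for acyclic relations that are not transitive. If the men have strict lists, existence can still be decided in polynomial time \cite{farczadi,csehjuhos}. The saving in comparisons, however, is lost.

\begin{thm}
On dense bipartite graphs in which the men have strict lists and the women have acyclic preferences, deciding whether a super-stable matching exists costs $\Omega(mn)$.
\end{thm}
\begin{proof}
Take men $a_i$ and women $b_j$ for $i,j\in\mathbb Z_k$. Give the edge $a_ib_j$ the label $j-i\bmod k\in\{0,\dots,k-1\}$. Men prefer smaller labels and women prefer larger labels.

The label classes $M_0,\dots,M_{k-1}$ are stable, and there are no other stable matchings. Indeed, a stable matching is perfect. Suppose that its smallest label $c$ is less than $k-1$ and occurs on $a_ib_j$. The woman $b_j$ prefers $a_{i-1}b_j$, which has label $c+1$, so $a_{i-1}$ must also hold label $c$. By induction every man does.

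Add $k$ extra men, adjacent to all women, with fixed strict lists. Each woman is indifferent among her extra edges. She prefers each of her original edges to each of her extra edges, unless that pair is {\em flagged}, in which case she has no preference. These relations are acyclic. The pairs whose original edge has label $c$ form {\em block} $c$, which has $k^2$ members.

If a matching gives a woman $b$ an extra edge, then some $a_i$ is unmatched and $a_ib$ violates super-stability. So only the matchings $M_c$ can be super-stable, and $M_c$ is super-stable if and only if block $c$ has no flag.

Flag one uniformly random pair in each block, independently. This input has no super-stable matching. Fix $c$, and consider the twin input in which the flag of block $c$ is removed. Run the algorithm on both inputs with the same coins. Let $N$ be the number of distinct pairs of block $c$ compared in the twin run.

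The twin run is independent of the position of the removed flag, and the two runs agree until that pair is compared. Their outputs differ with probability at least $1/3$, so $\Ex[N]\ge k^2/3$. Given the twin run, the original run compares the $t$th of these $N$ pairs with probability at least $1-(t-1)/k^2$. These probabilities add up to at least $N/2$. The original run thus makes at least $k^2/6$ comparisons in block $c$ in expectation, and at least $k^3/6$ in total.
\end{proof}

\end{document}
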